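# THE OPTIMAL RATE OF CYCLIC PROJECTION METHODS WITH PERIODIC INERTIA FOR THE MULTIPLE-SETS SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternated inertial methods for the multiple-sets split feasibility problem visit $t$ convex sets cyclically and extrapolate at every second step. We determine what can be achieved when an arbitrary extrapolation from the past iterates is allowed at every $p$-th step. For consistent problems with $t\ge2$ and exact projections in infinite dimensional real Hilbert spaces, the optimal worst-case feasibility error after $N$ steps, relative to the initial distance to the solution set, is
$$\frac1N\prod_{l=1}^{g-2}\Big(1+\frac{\log^2N}{\pi^2l^2}\Big)^{1/2},\qquad g=\gcd(p,t),$$
up to factors polynomial in $t$ and $p$. The upper bound is attained by an explicit deterministic algorithm, which uses a bound on the operator norm. The lower bound covers randomized methods. For fixed $t$ and $p$, the optimal order is $(\log N)^{\max\{g-2,0\}}/N$. Thus two is the longest inertial period that permits the rate $O(1/N)$ for every number of sets.

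**Keywords.** Alternated inertia; Cyclic projections; Lower complexity bound; Multiple-sets split feasibility problem.

## 1. Introduction

Let $\mathscr H_1$ and $\mathscr H_2$ be real Hilbert spaces, and let $A:\mathscr H_1\to\mathscr H_2$ be bounded and linear. Given nonempty closed convex sets $C_1,\dots,C_t\subset\mathscr H_1$ and $Q_1,\dots,Q_r\subset\mathscr H_2$, the Multiple-Sets Split Feasibility Problem (MSSFP) of Censor et al. [1] is to
$$\text{find }x^*\in\bigcap_{i=1}^tC_i\quad\text{with}\quad Ax^*\in\bigcap_{j=1}^rQ_j.\tag{1.1}$$
Fix weights $\beta_j>0$, and put $f(x)=\frac12\sum_j\beta_j\|(I-P_{Q_j})Ax\|^2$. Xu [3] extended Byrne's CQ algorithm [2] to (1.1) by visiting the sets in turn:
$$x^{k+1}=P_{C_{[k]}}\big(x^k-\alpha\nabla f(x^k)\big),\qquad [k]=1+(k\bmod t).$$
For $f=0$, this is the method of cyclic projections. Reich and Zalas [4] proved that its distances to the sets decay as $o(k^{-1/4})$ for convex sets and as $o(k^{-1/2})$ for subspaces. They also showed that the exponent $1/2$ cannot be improved.

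A common remedy for slow convergence is Polyak's inertia [5]. Mu and Peng [6] applied it at every second step only, which keeps half of the iterates Fejér monotone. Shehu and Gibali [7] brought this device to the split feasibility problem. Zhang and Li [8] combined it with cyclic control, half-space relaxations and a line search, starting their $k$-th step from
$$\omega^k=x^k\quad(k\text{ even}),\qquad\omega^k=x^k+\theta_k(x^k-x^{k-1})\quad(k\text{ odd}).$$
They proved weak convergence and supported the acceleration by experiments. In all nine runs of [8, Table 4], inertia divides the number of iterations by a factor between $1.12$ and $1.13$. It is natural to ask whether intermittent inertia can improve the *order* of convergence of a cyclic method, and how often it must be applied.

We study this question for all schemes of the form
$$x^{k+1}=P_{C_{[k]}}\big(\omega^k-\alpha_k\nabla f(y^k)\big),\qquad\omega^k=x^k\ \text{ unless }p\mid k.\tag{1.2}$$
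When $p\mid k$, the point $\omega^k$ may depend on the whole past in any way. The choices of $\alpha_k$ and $y^k$ are free at every step. With exact projections and a shift of the index, the algorithm of [8] has this form with $p=2$.

For $p=1$, every projection can be evaluated at any point. Accelerated gradient methods [9, 10] then give feasibility error $O(1/N)$; see [11] for parameter-free methods that evaluate all constraints at a common point. This order is optimal already for linear equations [12]. For affine sets, cyclic sweeps have been accelerated by symmetrization and Krylov subspace techniques [13, 14], and by supporting hyperplanes [15]. These results do not settle (1.2) for general convex sets. The difficulty is that most projections are evaluated at points produced by other projections, which the method cannot choose.

Let $\mathscr E_N(t,p)$ be the best worst-case feasibility error after $N$ steps of (1.2), from a point at distance at most one from the solution set (Definition 2.1). Put
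$$g=\gcd(p,t),\qquad\Pi_g(N)=\prod_{l=1}^{g-2}\Big(1+\frac{\log^2N}{\pi^2l^2}\Big)^{1/2},$$
where an empty product equals one. We prove that, for $t\ge2$, $p,N\ge1$ and infinite dimensional $\mathscr H_1$,
$$\frac1{250\,g}\,\frac{\Pi_g(N)}N\ \le\ \mathscr E_N(t,p)\ \le\ 180\,p\,t^{3/2}\,\frac{\Pi_g(N)}N.\tag{1.3}$$

For fixed $t$, one extrapolation per sweep therefore gives the order $(\log N)^{t-2}/N$, and none of these logarithms can be removed. The square of $\Pi_g(N)$ is a partial product of Euler's product for $\sinh(\log N)/\log N$. Accordingly, (1.3) also describes the transition from the accelerated exponent $1$ to the unaccelerated exponent $1/2$ as $g/\log N$ grows (Corollary 4.1).

For $g\le2$, the order $1/N$ comes from classical ideas. To our knowledge, both bounds are new for $g\ge3$. Our algorithm builds on the scheme of Auslender and Teboulle [16], Pierra's product space [17], and string averaging [18]. Its analysis uses a multiplier in the sense of Zames and Falb [19], a tool brought to optimization in [20]. The new step is to balance a fractional order of inertia against geometric weights on the intermediate iterates. The lower bound follows the polynomial approach of [12], and the passage to randomized methods is in the spirit of the block Krylov reduction of [21]. Its new ingredient is a family of subspaces built from binomial coefficients with an imaginary argument.

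Section 2 fixes the model and collects the tools. Section 3 gives the algorithm and the upper bound in (1.3). Section 4 proves the lower bound, and Section 5 discusses the scope of the results.

## 2. Preliminaries

We write $S$ for the solution set of (1.1) and $d(x,C)$ for the distance from $x$ to $C$. Fix $L>0$ with $L\ge\|A\|^2\sum_j\beta_j$. The feasibility error is
$$\operatorname{err}(x)=\max\Big\{d(x,C_1),\dots,d(x,C_t),\sqrt{2f(x)/L}\Big\}.$$
The last entry is a distance to a convex set, composed with a linear map of norm at most one. Hence $\operatorname{err}$ is convex and $1$-Lipschitz, and it vanishes exactly on $S$. Throughout,
$$g=\gcd(p,t),\qquad m=t/g,\qquad n=\max\{g-2,0\}.$$

**Definition 2.1.** A *method with inertial period $p$* starts from $x^0$, performs (1.2) for $k=0,\dots,N-1$, and returns a point $\hat x$. Its free choices and its output may depend on $t,p,N,L,A$, the $Q_j$ and the $\beta_j$, and measurably on the iterates computed so far and on a random seed. It has no other access to the sets $C_i$. We set
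$$\mathscr E_N(t,p)=\inf_{\text{methods}}\ \sup\ \mathbb E\operatorname{err}(\hat x),$$
where the supremum is over all problems and starting points with $S\ne\emptyset$ and $d(x^0,S)\le1$.

**Lemma 2.1.** [22] *Let $D$ be a nonempty closed convex subset of a Hilbert space.*

(i) *$\langle x-P_Dx,P_Dx-z\rangle\ge0$ for every $x$ and every $z\in D$.*

(ii) *If $\|x^k-z\|$ is nonincreasing for every $z\in D$, and all weak cluster points of $\{x^k\}$ lie in $D$, then $\{x^k\}$ converges weakly to a point of $D$.*

**Lemma 2.2.** *Let $g\ge3$, $N>1$, $a=\pi^{-1}\log N$, and*
$$I=\frac n2\log\Big(1+\frac{a^2}{n^2}\Big)+a\arctan\frac na.$$
*Then $\Pi_g(N)\le e^I\le e\sqrt n\,\Pi_g(N)$.*

*Proof.* Let $h(u)=\frac12\log(1+a^2/u^2)$. Then $I=\int_0^nh(u)\,du$ and $\log\Pi_g(N)=\int_0^nh(\lceil u\rceil)\,du$. Since $h(u)$ decreases and $h(u)+\log u$ increases,
$$0\le I-\log\Pi_g(N)\le\int_0^n\log\frac{\lceil u\rceil}u\,du=\log n!-n\log n+n\le1+\tfrac12\log n.\qquad\square$$

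For $\mu\in(0,1]$, define $h_i$ and $d_k$ by
$$(1-\zeta)^\mu=1-\sum_{i\ge1}h_i\zeta^i,\qquad(1-\zeta)^{-1-\mu}=\sum_{k\ge0}d_k\zeta^k.$$
Explicitly, $h_i=\frac\mu i\prod_{l=1}^{i-1}(1-\frac\mu l)\ge0$, $\sum_ih_i=1$, and $d_k=\prod_{l=1}^k(1+\frac\mu l)$. Bernoulli's inequality gives $d_k\ge(k+1)^\mu$. Since the product of the two series is $(1-\zeta)^{-1}$, we obtain
$$\sum_{i=1}^kh_id_{k-i}=d_k-1,\qquad\sum_{k=0}^{K-1}d_k\ge\tfrac12K^{1+\mu}.\tag{2.1}$$
For sequences $a=(a_k)_{k=0}^{K-1}$ and $b=(b_k)_{k=0}^{K-1}$ in a real Hilbert space, we use the nonsymmetric bilinear form
$$[a,b]=\sum_{k=0}^{K-1}d_k\Big\langle a_k,\ (d_k+1)b_k-\sum_{i=1}^kh_id_{k-i}b_{k-i}\Big\rangle.$$
Points are identified with constant sequences, and linear maps act on sequences termwise.

**Lemma 2.3.** *The formula $\|a\|_*=[a,a]^{1/2}$ defines a norm, and the following assertions hold.*

(i) *$\|a\|_*^2\ge\sum_kd_k\|a_k\|^2$, and $\|Ta\|_*\le\|T\|\,\|a\|_*$ for every bounded linear map $T$.*

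(ii) *$\cos(\mu\pi/2)\,|[a,b]|\le\|a\|_*\|b\|_*$.*

(iii) *$|[a,b]|^2\le2\|a\|_*^2\sum_k(d_k+1)^2\|b_k\|^2$.*

(iv) *If $D$ is closed and convex, $z\in D$, and $b_k=P_Da_k$ for all $k$, then $[a-b,b-z]\ge0$.*

*Proof.* Put $M(\zeta)=(1-\zeta)^\mu$ and $\hat a(\zeta)=\sum_{k<K}d_ka_k\zeta^k$, with values in the complexified space. Complex inner products are linear in the first argument. Parseval's identity, with normalized arc length on the unit circle, gives
$$[a,b]=\int M\langle\hat b,\hat a\rangle+\sum_kd_k\langle a_k,b_k\rangle,\qquad[a,a]=\int(\operatorname{Re}M)\|\hat a\|^2+\sum_kd_k\|a_k\|^2.$$
On the circle, $|\arg M|\le\mu\pi/2$ and $|1-M|\le\sum_ih_i=1$. Therefore
$$0\le\cos(\mu\pi/2)|M|\le\operatorname{Re}M,\qquad|M|^2\le2\operatorname{Re}M.$$
The first estimate shows that $\|\cdot\|_*$ is a norm satisfying (i), and it yields (ii) by the Cauchy–Schwarz inequality. The second yields $|[a,b]|^2\le\|a\|_*^2\sum_k(2d_k^2+d_k)\|b_k\|^2$, and hence (iii).

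By (2.1), the $k$-th term of $[a-b,b-z]$ equals
$$d_k\Big\langle a_k-b_k,\ 2(b_k-z)+\sum_{i=1}^kh_id_{k-i}(b_k-b_{k-i})\Big\rangle.$$
It is nonnegative by Lemma 2.1 (i), which proves (iv). □

## 3. Algorithm and its Convergence

This section uses the following assumptions.

(A1) $S\neq\emptyset$.

(A2) The projections onto the sets $C_i$ and $Q_j$ are computed exactly.

(A3) The number $L$ is known.

Split $C_1,\dots,C_t$ into $m$ consecutive blocks of length $g$. In $\mathscr H_1^m$, define
$$D_j=\prod_{b=1}^mC_{(b-1)g+j+1},\qquad j=0,\dots,g-1.$$
A *pass* consists of $pm$ consecutive steps of (1.2), beginning at a multiple of $pm$.

**Lemma 3.1.** *For any $\mathbf w\in\mathscr H_1^m$ known at the beginning of a pass, a method with inertial period $p$ can compute all the points $P_{D_j}\cdots P_{D_0}\mathbf w$, $0\le j<g$, during that pass.*

*Proof.* A pass contains $m$ multiples of $p$. Since $p/g$ and $m$ are coprime, their residues modulo $t$ are $0,g,\dots,(m-1)g$ in some order. At the multiple with residue $(b-1)g$, let $\omega^k$ be the $b$-th component of $\mathbf w$. Take all $\alpha_k=0$. The next $g\le p$ iterates are then the required components. □

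The gradient of $f$ will enter through the extrapolated points. For $\mathbf x=(x_1,\dots,x_m)$, write $\bar{\mathbf x}=\frac1m\sum_bx_b$ and
$$G(\mathbf x)=\big(x_b-\bar{\mathbf x}+L^{-1}\nabla f(\bar{\mathbf x})\big)_{b=1}^m.$$

**Algorithm 3.1.** Given $x^0\in\mathscr H_1$ and an integer $K\ge2$, set
$$\mu=\begin{cases}1,&g\le2,\\[1mm]\dfrac2\pi\arctan\dfrac{\log K}{\pi n},&g\ge3,\end{cases}\qquad\rho=\Big(1-\frac1g\Big)\cos\frac{\mu\pi}2,\qquad\nu=\frac1{4(g+1)}.$$
Let $c_j=\rho^{2(j-1)}$ for $1\le j<g$, with the convention $0^0=1$. Start from $\mathbf z_0=P_{D_0}(x^0,\dots,x^0)$. For $k=0,\dots,K-1$, compute
$$\begin{aligned}
\mathbf x_k&=\frac1{d_k+1}\Big(2\mathbf z_k+\sum_{i=1}^kh_id_{k-i}\mathbf v_{k-i}\Big),\\
\mathbf y_k^0&=\mathbf x_k,\qquad\mathbf y_k^j=P_{D_j}\mathbf y_k^{j-1}\quad(1\le j<g),\\
\mathbf u_k&=G(\mathbf x_k)+\sum_{j=1}^{g-1}c_j(\mathbf y_k^{j-1}-\mathbf y_k^j),\\
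\mathbf z_{k+1}&=P_{D_0}(\mathbf z_k-\nu d_k\mathbf u_k),\\
\mathbf v_k&=\mathbf x_k+\frac2{d_k+1}(\mathbf z_{k+1}-\mathbf z_k).
\end{aligned}$$
Return $\hat x=\sum_{k<K}d_k\bar{\mathbf x}_k\big/\sum_{k<K}d_k$.

The definitions give
$$(d_k+1)\mathbf v_k-\sum_{i=1}^kh_id_{k-i}\mathbf v_{k-i}=2\mathbf z_{k+1}.\tag{3.1}$$
By (2.1) and induction, $\mathbf v_k$ is a convex combination of $\mathbf z_1,\dots,\mathbf z_{k+1}$, and $\mathbf x_k$ is a convex combination of $\mathbf z_0,\dots,\mathbf z_k$. In particular, $\mathbf x_k\in D_0$. By Lemma 3.1, one pass produces all the $\mathbf y_k^j$, and another produces $\mathbf z_{k+1}$. The output is known once $\mathbf z_{K-1}$ is known. Thus Algorithm 3.1 is a deterministic method with inertial period $p$, using at most $2K$ passes and $K$ gradients of $f$.

For the analysis, let
$$B\mathbf x=\Big((x_b-\bar{\mathbf x})_{b},\ \big(\sqrt{m\beta_j/L}\,A\bar{\mathbf x}\big)_{j}\Big),\qquad E=\{0\}\times\prod_{j=1}^r\sqrt{m\beta_j/L}\;Q_j.$$
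Then $\|B\mathbf x\|^2\le\sum_b\|x_b-\bar{\mathbf x}\|^2+m\|\bar{\mathbf x}\|^2=\|\mathbf x\|^2$ and $G=B^*(I-P_E)B$. Moreover,
$$\|(I-P_E)B\mathbf x\|^2=\sum_b\|x_b-\bar{\mathbf x}\|^2+\frac{2m}Lf(\bar{\mathbf x}).\tag{3.2}$$
Fix $x^*\in S$ and put $\mathbf x^*=(x^*,\dots,x^*)$, so that $\mathbf x^*\in\bigcap_jD_j$ and $B\mathbf x^*\in E$. Define
$$\gamma_k=(I-P_E)B\mathbf x_k,\qquad\mathbf s_k^j=\mathbf x_k-\mathbf y_k^j,\qquad\Theta=\|\gamma\|_*^2+\frac1g\sum_{j=1}^{g-1}c_j\|\mathbf s^j\|_*^2.$$
In the next two lemmas, a symbol without its index $k$ denotes the whole sequence.

**Lemma 3.2.** *Under (A1)–(A3), $[\mathbf u,\mathbf x-\mathbf x^*]\ge\Theta$ and $\|\mathbf u\|_*^2\le(g+1)\Theta$.*

*Proof.* Lemma 2.3 (iv), applied to $E$, gives $[\gamma,B\mathbf x-\gamma-B\mathbf x^*]\ge0$. That is,
$$[B^*\gamma,\mathbf x-\mathbf x^*]\ge\|\gamma\|_*^2.\tag{3.3}$$
Since $\mathbf y^{j-1}-\mathbf y^j=\mathbf s^j-\mathbf s^{j-1}$, the same lemma applied to $D_j$ gives
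$$[\mathbf y^{j-1}-\mathbf y^j,\mathbf x-\mathbf x^*]\ge[\mathbf s^j-\mathbf s^{j-1},\mathbf s^j]=\|\mathbf s^j\|_*^2-[\mathbf s^{j-1},\mathbf s^j].\tag{3.4}$$
Here $\mathbf s^0=0$. For $j\ge2$, we have $c_j=\rho\sqrt{c_{j-1}c_j}$. Lemma 2.3 (ii) and the choice of $\rho$ therefore yield
$$c_j\big|[\mathbf s^{j-1},\mathbf s^j]\big|\le\frac12\Big(1-\frac1g\Big)\big(c_{j-1}\|\mathbf s^{j-1}\|_*^2+c_j\|\mathbf s^j\|_*^2\big).$$
Multiplying (3.4) by $c_j$, summing over $j$, and adding (3.3) proves the first assertion.

With $c_g=0$, summation by parts gives $\mathbf u=B^*\gamma+\sum_{j=1}^{g-1}(c_j-c_{j+1})\mathbf s^j$. The coefficients lie in $[0,c_j]$ and have sum at most one. Hence
$$\|\mathbf u\|_*\le\|\gamma\|_*+\Big(\sum_jc_j\|\mathbf s^j\|_*^2\Big)^{1/2}\le\sqrt{(g+1)\Theta}.\qquad\square$$

**Lemma 3.3.** *Under (A1)–(A3),*
$$\Theta\le8(g+1)m\|x^0-x^*\|^2\qquad\text{and}\qquad\|\hat x-x^*\|\le\|x^0-x^*\|.$$

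*Proof.* Let $\Delta=\sum_{k<K}\|\mathbf z_{k+1}-\mathbf z_k\|^2$. Lemma 2.1 (i) gives
$$2\nu d_k\langle\mathbf u_k,\mathbf z_{k+1}-\mathbf x^*\rangle\le\|\mathbf z_k-\mathbf x^*\|^2-\|\mathbf z_{k+1}-\mathbf x^*\|^2-\|\mathbf z_{k+1}-\mathbf z_k\|^2.$$
Summing and using (2.1) and (3.1), we obtain
$$\nu[\mathbf u,\mathbf v-\mathbf x^*]\le\|\mathbf z_0-\mathbf x^*\|^2-\|\mathbf z_K-\mathbf x^*\|^2-\Delta.$$
Since $(d_k+1)(\mathbf x_k-\mathbf v_k)=2(\mathbf z_k-\mathbf z_{k+1})$, Lemmas 2.3 (iii) and 3.2 give
$$[\mathbf u,\mathbf x-\mathbf v]\le\sqrt{8(g+1)\Theta\Delta}\le\frac\Theta2+\frac\Delta\nu.$$
Combining these estimates with $\Theta\le[\mathbf u,\mathbf x-\mathbf x^*]$ yields
$$\frac\nu2\Theta+\|\mathbf z_K-\mathbf x^*\|^2\le\|\mathbf z_0-\mathbf x^*\|^2\le m\|x^0-x^*\|^2.$$
This proves the first assertion.

The argument did not use the relation between $\mu$ and $K$, so it applies to every initial segment of the sequences. Thus all $\mathbf z_k$, and hence all $\mathbf x_k$, lie within $\sqrt m\,\|x^0-x^*\|$ of $\mathbf x^*$. It follows that $\|\bar{\mathbf x}_k-x^*\|\le\|x^0-x^*\|$, and averaging proves the second assertion. □

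**Theorem 3.1.** *Under (A1)–(A3), the output of Algorithm 3.1 satisfies*
$$\operatorname{err}(\hat x)\le60\,g\sqrt t\ \frac{\Pi_g(K)}K\,d(x^0,S).\tag{3.5}$$
*Consequently, $\mathscr E_N(t,p)\le180\,p\,t^{3/2}\,\Pi_g(N)/N$ for all $t,p,N\ge1$.*

*Proof.* If $C_i$ is a factor of $D_j$, then (3.2) gives $d(\bar{\mathbf x}_k,C_i)\le\|\gamma_k\|+\|\mathbf s_k^j\|$. It also gives $2f(\bar{\mathbf x}_k)/L\le\|\gamma_k\|^2$. Since $\rho^{2n}\le c_j\le1$ for $1\le j<g$,
$$\operatorname{err}(\bar{\mathbf x}_k)^2\le(g+1)\rho^{-2n}\Big(\|\gamma_k\|^2+\frac1g\sum_jc_j\|\mathbf s_k^j\|^2\Big).$$
Average with the weights $d_k$ and take $x^*=P_Sx^0$. Convexity, Lemma 2.3 (i), Lemma 3.3 and (2.1) give
$$\operatorname{err}(\hat x)\le4(g+1)\sqrt m\ \rho^{-n}K^{-(1+\mu)/2}\,d(x^0,S).$$
For $g\le2$, this implies (3.5).

For $g\ge3$, put $a=\pi^{-1}\log K$. The choice of $\mu$ means that
$$\cos\frac{\mu\pi}2=\Big(1+\frac{a^2}{n^2}\Big)^{-1/2},\qquad K^{(1-\mu)/2}=e^{a\arctan(n/a)}.$$
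Since $(1-1/g)^{-n}\le e$, Lemma 2.2 yields
$$\rho^{-n}K^{-(1+\mu)/2}\le e^2\sqrt n\ \Pi_g(K)/K.$$
Now (3.5) follows from $mn\le t$ and $4e^2(g+1)\le60g$.

If $N\ge4pm$, take $K=\lfloor N/(2pm)\rfloor\ge N/(3pm)$, and use $gm=t$ and $\Pi_g(K)\le\Pi_g(N)$. If $N<4pm$, the asserted bound exceeds one, and it suffices to return $x^0$. □

Restarting removes the need to know $N$ and gives a Fejér monotone sequence of outputs.

**Theorem 3.2.** *Assume (A1)–(A3). Let $\hat x^0=x^0$, and let $\hat x^s$ be the output of Algorithm 3.1 with starting point $\hat x^{s-1}$ and $K=2^s$. Then $\{\hat x^s\}$ is Fejér monotone with respect to $S$ and converges weakly to a point of $S$. After any number $N\ge4pm$ of steps, the latest output has error at most $480\,p\,t^{3/2}\,\Pi_g(N)\,d(x^0,S)/N$.*

*Proof.* Fejér monotonicity follows from Lemma 3.3. By (3.5), $\operatorname{err}(\hat x^s)\to0$. Since $\operatorname{err}$ is weakly lower semicontinuous, Lemma 2.1 (ii) applies.

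Allot $2^{s+1}$ passes to run $s$. If $\hat x^s$ is the latest output after $N$ steps, then $2^s\le N<2^{s+3}pm$. The error bound follows from (3.5). □

## 4. Optimality of the Rate

In this section, $t\ge2$ and $N\ge1$ are fixed. We construct subspaces of a function space on which each uninterrupted projection multiplies the first coordinate by a meromorphic function. All these multipliers equal one at a common point of the unit disc. This prevents any reachable first coordinate from being too small on the circle.

Put
$$\varepsilon=\frac1{6N},\qquad\zeta_0=1-\varepsilon,\qquad\zeta_1=1-\varepsilon^2.$$
For $|\zeta|<1$ and $0\le j\le n$, define
$$\Lambda(\zeta)=\Big(\frac1\pi\log\frac{1+\sqrt\zeta}{1-\sqrt\zeta}\Big)^2,\qquad F_j=\prod_{l=1}^j\frac{(l-\frac12)^2+\Lambda}{l^2},$$
$$W(\zeta)=-\frac{(1-\zeta)^2}{4\zeta}\cdot\frac{(1-\zeta_0\zeta)(\zeta-\zeta_0)}{(1-\zeta_1\zeta)(\zeta-\zeta_1)},\qquad\varphi_j=\frac{WF_j}{2j+4}.$$
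The function $\Lambda$ is even in $\sqrt\zeta$, so it is analytic in the disc. It extends continuously to the punctured circle $\Gamma=\{e^{\mathrm i\vartheta}:0<\vartheta<2\pi\}$, and it is $O(\log^2|1-\zeta|)$ near $1$.

For $\zeta=e^{\mathrm i\vartheta}\in\Gamma$, set
$$y=\sin^2\frac\vartheta2,\qquad a=\frac1\pi\log\cot\frac\vartheta4,\qquad b_j=\prod_{l=1}^j\Big(1+\frac{\mathrm ia}l\Big),\qquad\sigma_j=\frac{W|b_j|^2}{2j+4},$$
with $b_0=1$ and $b_{-1}=0$.

**Lemma 4.1.** *At every point of $\Gamma$, we have $0<\sigma_j\le1/(j+2)$, $\varphi_0=\sigma_0$, and*
$$y|F_n|\le(1+\varepsilon)(2n+4)\sigma_n.\tag{4.1}$$
*Moreover, there are vectors $v_j=(1,w_j)\in\mathbf C\times\mathbf C^{n+1}$, $-1\le j\le n$, with $w_{-1}=0$, such that*
$$P_{\mathbf Cv_j}v_{j-1}=(1-\varphi_j)v_j,\qquad d(v_{-1},\mathbf Cv_j)^2=\sigma_j\qquad(0\le j\le n).\tag{4.2}$$

*Proof.* On $\Gamma$, we have $\Lambda=(a+\frac{\mathrm i}2)^2$, so
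$$(l-\tfrac12)^2+\Lambda=(l-\mathrm ia)(l-1+\mathrm ia).$$
Also, $b_j-b_{j-1}=\prod_{l=1}^j\frac{l-1+\mathrm ia}l$. Hence
$$F_j=\overline{b_j}\,(b_j-b_{j-1}),\qquad|F_j|\le|b_j|^2.\tag{4.3}$$
Euler's product gives
$$|b_j|^2\le\frac{\sinh\pi a}{\pi a}\le\cosh\pi a=y^{-1/2}.$$
Furthermore,
$$W=y\,\frac{\varepsilon^2+4\zeta_0y}{\varepsilon^4+4\zeta_1y}.$$
Since $\zeta_0/\zeta_1=1/(1+\varepsilon)$ and $\varepsilon^4+4\zeta_1y\ge\varepsilon^2\sqrt y$, it follows that
$$\frac y{1+\varepsilon}\le W\le y+\sqrt y\le2\sqrt y.$$
These estimates prove the first three assertions.

For $j\ge1$, (4.3) gives $\sigma_j-\varphi_j=W\overline{b_j}b_{j-1}/(2j+4)$. Thus
$$|\sigma_j-\varphi_j|^2=\frac{j+1}{j+2}\,\sigma_j\sigma_{j-1}\le(1-\sigma_j)\sigma_j\sigma_{j-1}.\tag{4.4}$$
We choose $w_0,\dots,w_n$ successively so that
$$\|w_j\|^2=\frac{\sigma_j}{1-\sigma_j},\qquad\langle w_{j-1},w_j\rangle=\frac{\sigma_j-\varphi_j}{1-\sigma_j}.$$
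For $w_0$, take a positive multiple of the first coordinate vector. For $j\ge1$, inequality (4.4) says that the prescribed inner product does not exceed, in modulus, the product of the prescribed norms. We can therefore take a multiple of $w_{j-1}$ plus a multiple of an unused coordinate vector.

Now $\|v_j\|^2=1/(1-\sigma_j)$, $\langle v_{j-1},v_j\rangle=(1-\varphi_j)\|v_j\|^2$, and $\langle v_{-1},v_j\rangle=1$. This proves (4.2). □

Let $\mathscr P_d$ be the space of real polynomials in $\varphi_0,\dots,\varphi_n$ of total degree at most $d$ with zero constant term.

**Lemma 4.2.** *There is a finitely supported probability measure $\lambda$ on $\Gamma$ such that*
$$\Big(\int\sigma_n|q|^2\,d\lambda\Big)^{1/2}\ge\frac{\Pi_g(N)}{110\,gN}\qquad\text{for all }q\in1+\mathscr P_{2N}.$$

*Proof.* We first take $\lambda$ to be the Poisson measure of the point $\zeta_0$. The Blaschke product $\chi(\zeta)=\zeta(\zeta-\zeta_1)/(1-\zeta_1\zeta)$ has modulus one on the circle and cancels the poles of $W$ in the disc. Hence each $\chi\varphi_j$ is analytic in the disc and continuous on its closure. For $q\in1+\mathscr P_{2N}$, the same holds for
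$$H=\tfrac14(1-\zeta)^2F_n\,(\chi^{2N}q)^2.$$
On $\Gamma$, we have $|H|=y|F_n||q|^2$. The Poisson formula and (4.1) give
$$|H(\zeta_0)|\le\tfrac76(2n+4)\int\sigma_n|q|^2\,d\lambda.\tag{4.5}$$

Since $W(\zeta_0)=0$, we have $q(\zeta_0)=1$. Moreover,
$$|\chi(\zeta_0)|=\frac{(1-\varepsilon)^2}{1+\varepsilon-\varepsilon^2}\ge(1-\varepsilon)^3,\qquad(1-\varepsilon)^{6N}\ge(5/6)^6>\tfrac13.$$
Thus $|H(\zeta_0)|\ge\varepsilon^2F_n(\zeta_0)/36$.

Next, $\Lambda(\zeta_0)\ge\pi^{-2}\log^2N$. For $n\ge1$, it follows that
$$F_n(\zeta_0)\ge\Pi_g(N)^2\prod_{l=1}^n\Big(1-\frac1{2l}\Big)^2\ge\frac{\Pi_g(N)^2}{4n}.$$
In all cases, including $n=0$, we obtain $F_n(\zeta_0)/(2n+4)\ge\Pi_g(N)^2/(8g^2)$. Inserting these bounds into (4.5) gives
$$\int\sigma_n|q|^2\,d\lambda\ge\frac{\Pi_g(N)^2}{12096\,g^2N^2},$$
and $12096<110^2$.

Finally, these integrals depend only on the means of finitely many bounded real functions, namely $\sigma_n\operatorname{Re}(q'\overline{q''})$ with $q',q''$ in a basis of $\mathbf R+\mathscr P_{2N}$. The mean of a bounded measurable map into a finite dimensional space lies in the convex hull of its range. So a finitely supported probability measure on $\Gamma$ gives the same integrals. □

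Regard $Z=L^2(\lambda;\mathbf C\times\mathbf C^{n+1})$ as a finite dimensional real Hilbert space. Let $\mathbf e$ be the constant function $(1,0)$, which has norm one. Define the subspaces
$$V_j=\{qv_j:q\in L^2(\lambda;\mathbf C)\},\qquad-1\le j\le n.$$
The projections onto them act pointwise. We assign a subspace $X_i$ to each position $i=1,\dots,t$ of the cycle. If $g\ge2$, the list $X_1,\dots,X_t$ consists of $m$ repetitions of $V_{-1},V_0,\dots,V_n$. If $g=1$, then $X_1=V_{-1}$ and $X_i=V_0$ for $i\ge2$.

**Lemma 4.3.** *There are subspaces $Z_0\subset\dots\subset Z_N$ of $Z$ with the following properties.*

(i) *Let $k<N$. Suppose that $\eta^i\in\mathbf e+Z_i$ for $0\le i\le k$, and that $\eta^i=P_{X_{[i-1]}}\eta^{i-1}$ whenever $p\nmid i$. Then $P_{X_{[k]}}\eta^k\in\mathbf e+Z_{k+1}$.*

(ii) *Every $\eta\in\mathbf e+Z_N$ satisfies $\max_id(\eta,X_i)\ge\Pi_g(N)/(220\,gN)$.*

*Proof.* If $g\ge2$, let $Z_k=\mathscr P_k\times L^2(\lambda;\mathbf C^{n+1})$. Write $k=k_0+j$, where $g\mid k_0$ and $0\le j<g$. Since $X_{[k_0]}=V_{-1}$, we have $P_{X_{[k_0]}}\eta^{k_0}=qv_{-1}$ with $q\in1+\mathscr P_{k_0}$. None of $k_0+1,\dots,k$ is divisible by $g$, so none is divisible by $p$. By (4.2),
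$$P_{X_{[k]}}\eta^k=q\,(1-\varphi_0)\cdots(1-\varphi_{j-1})\,v_{j-1}\in\mathbf e+Z_{k+1}.$$

If $g=1$, write $\sigma=\sigma_0=\varphi_0$ and let
$$Z_k=\big\{(q,\,(1-\sigma)q'w_0):q\in\mathscr P_{2k},\ q'\in\mathbf R+\mathscr P_{2k}\big\}.$$
The projection onto $V_{-1}$ deletes the second coordinate, while
$$P_{V_0}\big(q,(1-\sigma)q'w_0\big)=(1-\sigma)(q+\sigma q')(1,w_0).$$
Both projections map $\mathbf e+Z_k$ into $\mathbf e+Z_{k+1}$. This proves (i).

In either case, the first coordinate $q$ of a point $\eta\in\mathbf e+Z_N$ belongs to $1+\mathscr P_{2N}$. By the triangle inequality and (4.2),
$$d(\eta,V_{-1})+d(\eta,V_n)\ge d(qv_{-1},V_n)=\Big(\int\sigma_n|q|^2\,d\lambda\Big)^{1/2}.$$
Lemma 4.2 now gives (ii). □

A general method need not keep its extrapolated points in $\mathbf e+Z_k$. We remove this restriction by hiding the problem among many copies of $Z$.

**Theorem 4.1.** *Let $t\ge2$ and $p,N\ge1$. Suppose that $\mathscr H_1$ is infinite dimensional, or has sufficiently large finite dimension depending on $g$ and $N$. Then*
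$$\mathscr E_N(t,p)\ge\frac{\Pi_g(N)}{250\,gN}.$$
*The bound already holds for problems with $f=0$ and affine sets $C_i$.*

*Proof.* *The random problem.* Take $A=0$, $Q_j=\mathscr H_2$ and $x^0=0$. Identify $Z$ with $\mathbf R^\delta$, and put $M=10(N+1)\delta$. Let $\tilde Z=\mathbf R^{\delta\times M}$ with the Frobenius norm, and let $\tilde X_i$ consist of the matrices whose columns lie in $X_i$. Fix a unit vector $\theta_0\in\mathbf R^M$, and set $\tilde{\mathbf e}=\mathbf e\theta_0^T$.

Let $U$ be a Haar distributed isometry from $\tilde Z$ onto a fixed $\delta M$-dimensional subspace $\mathscr G\subset\mathscr H_1$. Define
$$C_i=\{x\in\mathscr H_1:\tilde{\mathbf e}+U^*x\in\tilde X_i\}.$$
All these sets contain $-U\tilde{\mathbf e}$, so $d(x^0,S)\le1$. We have $d(x,C_i)=d(\tilde{\mathbf e}+U^*x,\tilde X_i)$, and the steps of the method become
$$x^{k+1}=\omega^k+U\xi_k,\qquad\xi_k=(P_{\tilde X_{[k]}}-I)(\tilde{\mathbf e}+U^*\omega^k).\tag{4.6}$$
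By Fubini's theorem, it suffices to fix the seed of the method and bound the mean error over $U$. Write $\omega^N=\hat x$.

*Sampling $U$ during the run.* At each moment, $U$ has been specified on a subspace $Y\subset\tilde Z$, initially $\{0\}$. By invariance of Haar measure, its remaining part is conditionally a Haar isometry from $Y^\perp$ onto $\mathscr G\ominus UY$. Let $\Xi_0,\dots,\Xi_N$ be independent standard Gaussian matrices in $\tilde Z$.

At time $k$, we first reveal $U^*\omega^k$. If $\omega^k$ has a nonzero component in $\mathscr G\ominus UY$, the preimage of its direction is uniform on the unit sphere of $Y^\perp$. We generate this preimage by normalizing $P_{Y^\perp}\Xi_k$. For $k<N$, we then reveal $U\xi_k$ according to its conditional law. At the end, we complete $U$ according to its conditional law. The resulting isometry is Haar distributed.

If $Y_k$ denotes $Y$ at the beginning of time $k$, then
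$$U^*\omega^k\in Y_k+\mathbf R\Xi_k,\qquad Y_{k+1}\subset Y_k+\mathbf R\Xi_k+\mathbf R\xi_k.\tag{4.7}$$

*Reduction to one copy of $Z$.* Let $\theta$ be the component of $\theta_0$ orthogonal to all rows of $\Xi_0,\dots,\Xi_N$. The span of these rows has a rotation invariant law and dimension at most $M/10$. Hence $\theta\ne0$ almost surely, and
$$\mathbb E\|\theta\|\ge\mathbb E\|\theta\|^2\ge\tfrac9{10}.$$
Define $J:\tilde Z\to Z$ by $J\xi=\xi\theta/\|\theta\|^2$. Then
$$J\tilde{\mathbf e}=\mathbf e,\qquad J\Xi_k=0,\qquad JP_{\tilde X_i}=P_{X_i}J,\qquad\|J\|\le1/\|\theta\|.$$
Put $\eta^k=J(\tilde{\mathbf e}+U^*\omega^k)$. By (4.6), $\eta^k=P_{X_{[k-1]}}\eta^{k-1}$ whenever $k<N$ and $p\nmid k$.

We claim that $JY_k\subset Z_k$ and $\eta^k\in\mathbf e+Z_k$ for all $k\le N$. The first inclusion is trivial for $k=0$, and for each $k$ it implies the second by (4.7). If both hold up to some $k<N$, then Lemma 4.3 (i) gives
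$$J\xi_k=P_{X_{[k]}}\eta^k-\eta^k\in Z_{k+1}.$$
Hence $JY_{k+1}\subset Z_{k+1}$ by (4.7), and the claim follows.

Lemma 4.3 (ii) now yields
$$\operatorname{err}(\hat x)\ge\|\theta\|\max_id(\eta^N,X_i)\ge\|\theta\|\,\frac{\Pi_g(N)}{220\,gN}.$$
Taking expectations completes the proof, since $0.9/220>1/250$. □

**Corollary 4.1.** *Let $\mathscr H_1$ be infinite dimensional, and let $t\ge2$.*

(i) *For fixed $t$ and $p$, the error $\mathscr E_N(t,p)$ has exact order $(\log N)^{\max\{g-2,0\}}/N$. In particular, $\mathscr E_N(t,p)=O(1/N)$ for every $t\ge2$ if and only if $p\le2$.*

(ii) *Let $t$ and $p$ depend on $N$, with $tp=N^{o(1)}$ and $g/\log N\to\tau\in[0,\infty]$. Then $\mathscr E_N(t,p)=N^{-\kappa(\tau)+o(1)}$, where*
$$\kappa(\tau)=1-\frac1\pi\arctan(\pi\tau)-\frac\tau2\log\Big(1+\frac1{\pi^2\tau^2}\Big),\qquad\kappa(0)=1,\quad\kappa(\infty)=\tfrac12.$$

*Proof.* Theorems 3.1 and 4.1 give (1.3). For fixed $g$, we have $\Pi_g(N)\sim(\log N)^n/(\pi^nn!)$, which gives the order in (i). If $p\le2$, then $g\le2$ for every $t$. If $p\ge3$, the choice $t=p$ gives $g\ge3$.

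In (ii), the prefactors in (1.3) are $N^{o(1)}$. Lemma 2.2, together with the trivial case $n=0$, gives
$$\frac{\log\Pi_g(N)}{\log N}=1-\kappa\Big(\frac n{\log N}\Big)+o(1).$$
The function $\kappa$ is continuous on $[0,\infty]$, and (ii) follows. □

## 5. Conclusion

For the consistent MSSFP with at least two sets $C_i$ and exact projections, we determined the optimal dimension-free rate of cyclic methods with periodic inertia, up to factors polynomial in $t$ and $p$. The rate is governed by $\gcd(p,t)$. For fixed $t$, inertia at every second step attains the same order as inertia at every step, while inertia once per sweep loses exactly $t-2$ logarithms.

The upper bound concerns an averaged output and requires a bound on $\|A\|$. For $g\ge3$, Algorithm 3.1 also stores all the earlier points $\mathbf v_k$. We do not claim these rates for the two-term inertia or the half-space relaxations of [8]. The lower bound concerns unrelaxed projections between extrapolations, and its instances depend on $N$. The sharp polynomial dependence on $t$ and $p$ remains open.

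## References

[1] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, Inverse Probl. 21 (2005), 2071-2084.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441-453.

[3] H.K. Xu, A variable Krasnosel'skii-Mann algorithm and the multiple-set split feasibility problem, Inverse Probl. 22 (2006), 2021-2034.

[4] S. Reich, R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, arXiv:2205.13843.

[5] B.T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4 (1964), 1-17.

[6] Z.G. Mu, Y. Peng, A note on the inertial proximal point method, Stat. Optim. Inf. Comput. 3 (2015), 241-248.

[7] Y. Shehu, A. Gibali, New inertial relaxed method for solving split feasibilities, Optim. Lett. 15 (2021), 2109-2126.

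[8] Y. Zhang, Y. Li, A relaxed CQ algorithm involving the alternated inertial technique for the multiple-sets split feasibility problem, J. Nonlinear Var. Anal. 6 (2022), 317-332.

[9] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983), 372-376.

[10] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009), 183-202.

[11] Q. Deng, G. Lan, Z. Lin, Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization, arXiv:2412.06319.

[12] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992), 153-175.

[13] Å. Björck, T. Elfving, Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations, BIT 19 (1979), 145-163.

[14] M. Hegland, J. Rieger, Generalized Gearhart-Koshy acceleration is a Krylov subspace method, arXiv:2311.18305.

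[15] C.H.J. Pang, Accelerating the alternating projection algorithm for the case of affine subspaces using supporting hyperplanes, arXiv:1406.4012.

[16] A. Auslender, M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, SIAM J. Optim. 16 (2006), 697-725.

[17] G. Pierra, Decomposition through formalization in a product space, Math. Program. 28 (1984), 96-115.

[18] Y. Censor, T. Elfving, G.T. Herman, Averaging strings of sequential iterations for convex feasibility problems, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, Amsterdam, 2001, 101-113.

[19] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968), 89-108.

[20] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016), 57-95.

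[21] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, Query lower bounds for log-concave sampling, J. ACM 71 (2024).

[22] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.
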